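# Exact Risk Rates for Two Hidden Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study regression with bounded responses by two hidden layer threshold networks. For targets in a multiple of the convex hull of signed indicators of ellipsoids in $\mathbb R^d$, Cheang and Barron obtained mean squared error of order $(\ln N/N)^{1/4}$ from $N$ observations. We show that for fixed $d\ge2$ the minimax rate is $N^{-(d+1)/(2d+1)}(\ln N)^{d/(2d+1)}$, logarithm included. A penalized least squares mixture of networks, of unrestricted size, attains this rate under every design distribution. The lower bound already holds for the uniform design. The upper bound has absolute constants, and its dependence on $d$ is optimal when $d$ is large and $N\ge d^2$ is polynomial in $d$. It comes from a general risk bound with leading constant one that needs no convexity of the models.

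## I. Introduction

Let $\phi(z)=1_{\{z>0\}}$. A two hidden layer network is a function

$$f(x)=\sum_{i=1}^{T_1}c_i\,\phi\Big(\sum_{j=1}^{T_2}\omega_{ij}\phi(a_{ij}\cdot x-b_{ij})-d_i\Big),\qquad x\in\mathbb R^d.\tag{1}$$

We observe independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, where $|Y|\le B$ and $B$ is known. The target is $f^*(x)=E[Y|X=x]$, and $\|\cdot\|$ is the norm of $L_2(P_X)$. Let $\mathcal E$ be the class of indicators of open ellipsoids. The variation $V(f)$ is the least $V$ such that $f$ lies in the $L_2(P_X)$ closure of $V\operatorname{conv}(\pm\mathcal E)$.

Cheang and Barron [1], extending [2], [3], bounded the expected regret of penalized least squares by twice an index of resolvability, plus $O(B^2/N)$. For unbounded families of models their factor is seven. They assumed that the closed union of the models is convex. For $V(f^*)\le B$ they deduced the risk bound $KB^2d^{3/2}(\ln N/N)^{1/4}$.

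The best rate we know from other work comes from entropy bounds for convex hulls [4, Theorem 2.6.9], [5], [6]. It is $N^{-(p+1)/(2p+1)}$, where $p=d(d+3)/2$ is the number of parameters of an ellipsoid. We replace $p$ by $d$ at the price of a logarithm, and prove that this logarithm is necessary. In the plane, the exponent is $1/4$ in [1], $6/11$ from entropy bounds, and $3/5$ here. For half-spaces and a uniform design, the minimax rate is $N^{-(d+1)/(2d+1)}$ by Siegel and Xu [6] and Yang and Barron [7]. Ellipsoids are therefore harder than half-spaces by exactly the factor $(\ln N)^{d/(2d+1)}$.

Our general bound, Theorem 1, combines the $Q$-aggregation criterion [8], [9] with the offset complexity of Liang, Rakhlin and Sridharan [10]. The main new content is Theorems 2–4. Theorem 2 uses a variance inequality of Haussler [11] and a projection device familiar from the analysis of the Lasso [12]. Its use of the dual shatter function parallels the discrepancy bound of Matoušek, Welzl and Wernisch [13]. The lower bound uses oscillating atoms, as in [6], [14], and sparse signed sums, as in [15].

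## II. Main Results

### A. Summary

Put

$$\Lambda=1+\frac{\ln N}{d},\qquad \psi=d\,N^{-\frac{d+1}{2d+1}}\Lambda^{\frac d{2d+1}}.$$

For every $d\ge2$, $N\ge1$ and $P_X$, we give a network estimator with

$$E\|\hat f-f^*\|^2\le\inf_f\big\{\|f-f^*\|^2+C(B^2+V(f)^2)\psi\big\}.\tag{2}$$

One always has $\psi\le2d/\sqrt N$, because $e^{-y/6}\sqrt{1+y}\le2$ for $y\ge0$. Over the class $V(f^*)\le B$, no estimator improves on the order $B^2\psi$ in the worst case, in either of the two regimes of Theorem 4.

The letter $C$ denotes absolute constants, and subscripts indicate any dependence. As usual, suprema and estimators are assumed measurable. The longer proofs are in the Appendix.

### B. A Risk Bound

Write $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_N$, and identify a function with its values at $x_1,\dots,x_N$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs.

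Consider countably many nonempty models $\mathcal F_M$, with $|g|\le B_M$ for $g\in\mathcal F_M$ and $B_M\ge B$. Set

$$S_M(a)=\sup_{g\in\mathcal F_M}\big\{a\langle\varepsilon,g-v\rangle_N-\|g-v\|_N^2\big\}.$$

We call $\kappa_M\ge0$ a *complexity bound* for $\mathcal F_M$ if $ES_M(a)\le a^2\kappa_M$ for all $a\ge B_M$, all points $x_1,\dots,x_N$, and all $v\in[-a,a]^N$.

A *mixture* $\theta$ is a finitely supported probability measure on pairs $(M,g)$ with $g\in\mathcal F_M$. Put $f_\theta=\int g\,d\theta$ and $L_N(f)=\|Y-f\|_N^2$. Our penalized least squares criterion is

$$Q(\theta)=L_N(f_\theta)+\frac12\int\|g-f_\theta\|_N^2\,d\theta+\int\operatorname{pen}(M)\,d\theta.\tag{3}$$

On point masses this is the usual criterion. For a single convex model, a point mass is always at least as good as a mixture, and the procedure is ordinary least squares.

**Theorem 1.** *Let $\kappa_M$ be complexity bounds. Choose $\gamma_M\ge1/N$ such that*

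$$\sum_M(B_M/B)^2e^{-N(\gamma_M-\kappa_M)}\le1,\qquad (B_M-B_{M'})(\gamma_M-\gamma_{M'})\ge0\ \text{ for all }M,M'.\tag{4}$$

*Let $\operatorname{pen}(M)=10^6B_M^2\gamma_M$, let $\hat\theta$ minimize $Q$ to within $B^2/N$, and put $\hat f=f_{\hat\theta}$. Then*

$$E\|\hat f-f^*\|^2\le\inf_M\inf_{f\in\mathcal F_M}\big\{\|f-f^*\|^2+2\operatorname{pen}(M)\big\}.\tag{5}$$

### C. Remark

Subtracting the best approximation error from both sides of (5) gives a regret bound. The regret of the comparator has coefficient one, in place of the two and seven of [1].

Every penalty allowed in [1, Theorem 1(i)] is allowed here after multiplication by a constant. To see this, normalize $B_M=B=1$, so that the second condition in (4) is automatic. Suppose $\mathcal F_M$ has an empirical $l_1$ cover of radius $\delta$ and size $n$ on every sample. We may take the centers in $[-1,1]^N$. Replacing $g$ by its center changes the expression in $S_M(a)$ by at most $5a\delta$. For each center $g$,

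$$E\exp\Big(\frac{2N}{a^2}\big\{a\langle\varepsilon,g-v\rangle_N-\|g-v\|_N^2\big\}\Big)\le1.$$

Hence $(\ln n)/(2N)+5\delta$ is a complexity bound. If $p_M$ satisfies condition (8) of [1], it follows that $\gamma_M=2p_M$ satisfies (4).

The unbounded models of [1, Theorem 1(ii)] can be truncated to $[-B,B]$. This increases neither covering numbers nor approximation errors, and no term in $B_M^4$ is then needed. Our numerical constant in front of the penalty is larger than that of [1].

### D. Estimation with a Single Layer of Indicator Units

Let $\mathcal G$ be a class of indicator functions of VC dimension at most $D$, with $D\ge1$. Its dual shatter function $\pi^*(k)$ is the largest number of values that $x\mapsto(g_1(x),\dots,g_k(x))$ can take for $g_1,\dots,g_k\in\mathcal G$, with $\pi^*(0)=1$. Its dual VC dimension $D^*$ is the largest $k$ with $\pi^*(k)=2^k$.

**Theorem 2.** *Suppose every function in $\mathcal F_M$ is bounded by $B_M=V$ and lies within $V/N$ of $V\operatorname{conv}(\pm\mathcal G)$ in supremum norm. For every integer $k\ge0$ and every $\delta\in(0,1]$ with $\delta\ge\min\{1,2D^*/(k+1)\}$,*

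$$\kappa=\frac{2\pi^*(k)}N+C\sqrt{\frac{D\,\delta\ln(e/\delta)}N}\tag{6}$$

*is a complexity bound for $\mathcal F_M$.*

If $\pi^*(k)=O(k^d)$, then choosing $k$ of order $(N\ln N)^{1/(2d+1)}$ gives

$$\kappa=O\big(N^{-(d+1)/(2d+1)}(\ln N)^{d/(2d+1)}\big).$$

Thus $D$ affects only the constant. This covers half-spaces, for which the logarithm is known to be removable. It also covers the outer units of (1) for any fixed $T_2$, since $k$ such units involve only $kT_2$ hyperplanes.

### E. Estimation with Two Hidden Layer Networks

Let $\mathcal N_V$ consist of the networks (1), of any size, that have $\sum|c_i|\le V$ and lie within $V/N$ of $V\operatorname{conv}(\pm\mathcal E)$ in supremum norm. These classes do not depend on $P_X$.

**Theorem 3.** *Let $d\ge2$ and $|Y|\le B$. Apply Theorem 1 to the models $\mathcal N_{2^jB}$, $0\le j\le\log_2N$, with $B_j=2^jB$ and $\gamma_j=C_1\psi$, where $C_1$ is a sufficiently large absolute constant. Then $\hat f$ is a two hidden layer network, and (2) holds for every $N$ and every $P_X$.*

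*Proof.* We first bound the complexity. An ellipsoid is the set on which a quadratic polynomial is negative, so $D\le(d+1)(d+2)/2\le2d^2$. By Warren's bound [16, Corollary 2.1], $k\ge d$ quadratic polynomials on $\mathbb R^d$ have at most $(16ek/d)^d$ sign vectors. Hence $\pi^*(k)\le(44k/d)^d$ for $k\ge d$. Since $396<2^9$, this gives $D^*<9d$.

Put $\nu=(N\Lambda)^{1/(2d+1)}\ge1$, so that $\psi=d\nu^d/N$. If $\nu\ge792$, take $k=\lfloor d\nu/44\rfloor$ and $\delta=792/\nu$. Otherwise take $k=0$ and $\delta=1$. In both cases Theorem 2 applies, with

$$\pi^*(k)\le\nu^d,\qquad \delta\le792/\nu,\qquad \ln(e/\delta)\le1+\ln\nu\le2\Lambda.$$

Using $\Lambda=\nu^{2d+1}/N$, we get

$$\kappa\le\frac{2\nu^d}N+C\sqrt{\frac{d^2\Lambda}{\nu N}}\le C\psi.$$

Moreover $N\psi\ge N^{1/3}\ge\frac13\ln(eN)$ and $\sum_j4^j\le\frac43N^2$. So (4) holds once $C_1\psi\ge\kappa+6\psi$.

Next we show that the $L_2(P_X)$ closure of $\mathcal N_V$ contains every $f$ with $V(f)\le V$. Let $tE$ denote the dilate of an ellipsoid $E$ about its center. Given $0<t_0<\dots<t_N=1$, choose open polytopes $H_l$ with $t_{l-1}E\subset H_l\subset t_lE$. The indicator of an intersection of $T$ open half-spaces is the outer unit

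$$\phi\Big(\sum_{j=1}^T\phi(a_j\cdot x-b_j)-T+\tfrac12\Big).$$

Thus $A_E=N^{-1}\sum_{l=1}^N1_{H_l}$ is a network. By telescoping,

$$0\le\frac1N\sum_{l=1}^N1_{t_lE}-A_E\le\frac{1_{t_NE}-1_{t_0E}}N\le\frac1N.$$

It follows that $\sum c_iA_{E_i}\in\mathcal N_V$ whenever $\sum|c_i|\le V$. As $t_0\to1$, $A_E\to1_E$ pointwise, and dominated convergence proves the claim.

If $V(f)\le NB/2$, use (5) with the least $j$ such that $2^jB\ge V(f)$. Then $4^jB^2\le B^2+4V(f)^2$, which gives (2). If $V(f)>NB/2$, use (5) with the comparator $0$ and $j=0$, noting that $\|f^*\|^2\le B^2\le4V(f)^2\psi$. Finally, a finite mixture of networks is a network. ∎

*Network size.* No size bound can hold uniformly over $P_X$. Let $P_X$ be an equal mixture of the uniform laws on two concentric spheres, and let $f^*$ be $B$ times the indicator of a ball separating them. As the radii approach each other, a bounded number of hyperplanes separates a vanishing fraction of the radially matched pairs of points. Networks of bounded size then have squared error at least $B^2/4-o(1)$.

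Sizes can be bounded if $P_X$ is supported in the unit ball with density at most $p_0$. In that case, with $m=\lceil1/\psi\rceil$, there is a randomized network estimator with $T_1=m$ and $T_2\le d(2m+1)$ whose risk is at most

$$\inf_{V(f)\le B}\|f-f^*\|^2+C_{d,p_0}B^2\psi.$$

To construct it, apply Theorem 1 to the single model $B\operatorname{conv}(\pm\mathcal E)$. Replace the resulting convex combination by an average of $m$ independent draws from it. This is unbiased and adds at most $B^2/m$ to the risk.

For each ellipsoid drawn, round the coordinates of $x$ along its principal axes up to multiples of $1/m$. On the unit ball, the rounded quadratic is an affine combination of at most $d(2m+1)$ threshold units. Thresholding it gives an outer unit that differs from $1_E$ only within distance $\sqrt d/m$ of $\partial E$. By convexity, this part of the unit ball has volume at most $C_d/m$. The risk therefore grows by at most $C_dp_0B^2/m$.

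### F. Lower Bounds

Let $\mathcal R(P_X)$ be the infimum, over all estimators, of the supremum of $E\|\hat f-f^*\|^2$ over laws with marginal $P_X$, $Y\in\{-B,B\}$ and $V(f^*)\le B$.

**Theorem 4.**

*i. Let $d\ge2$ and let $P_X$ be uniform on $[0,1]^d$. For $N\ge N_0(d)$,*

$$\mathcal R(P_X)\ge c_dB^2N^{-\frac{d+1}{2d+1}}(\ln N)^{\frac d{2d+1}}.$$

*ii. Let $A\ge2$, $d\ge d_0(A)$ and $d^2\le N\le d^A$. For some $P_X$,*

$$\mathcal R(P_X)\ge c_AB^2d/\sqrt N.$$

Here $c_d,c_A>0$. Both bounds match Theorem 3, up to constants depending on $d$ and on $A$ respectively.

## III. Conclusions

For bounded responses and fixed $d\ge2$, we have found the minimax rate over the convex hull of signed indicators of ellipsoids, and two hidden layer networks attain it. The power of $N$ is governed by the number of cells that ellipsoids cut out of the input space. The extra parameters of an ellipsoid, compared with a half-space, cost only a logarithmic factor. We have not determined the sharp dependence on $d$ when $N$ is superpolynomial in $d$, and we make no claim about efficient computation.

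## Appendix: Proofs

### A. Proof of Theorem 1

We use two published inequalities.

*Infimum convolution* [17, Theorem 3, rescaled to $\{-1,1\}^N$]. If $F$ is convex on $\mathbb R^N$ and $\tilde F(x)=\inf_y\{F(y)+|x-y|^2/16\}$, then $Ee^{\tilde F(\varepsilon)}Ee^{-F(\varepsilon)}\le1$.

*Contraction* [18, proof of Theorem 4.12]. Let $G$ be convex and nondecreasing, and let each $\varphi_i$ be $\ell$-Lipschitz with $\varphi_i(0)=0$. For bounded functions $z_i(t)$ and $c(t)$,

$$EG\Big(\sup_t\Big\{\sum_i\varepsilon_i\varphi_i(z_i(t))+c(t)\Big\}\Big)\le EG\Big(\sup_t\Big\{\ell\sum_i\varepsilon_iz_i(t)+c(t)\Big\}\Big).$$

**Lemma 1.** *For $a\ge B_M$ and $v\in[-a,a]^N$, the variable $U_M=NS_M(a)/(8a^2)$ satisfies $Ee^{U_M}\le e^{N\kappa_M/4}$.*

*Proof.* Let $u$ range over the vectors $(g-v)/(8a)$, and put $F(y)=\sup_u\{y\cdot u-4|u|^2\}$. Then

$$F(\varepsilon)=\frac{NS_M(2a)}{16a^2},\qquad \tilde F(\varepsilon)\ge\sup_u\{\varepsilon\cdot u-8|u|^2\}=U_M.$$

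The infimum convolution inequality and Jensen's inequality give $\ln Ee^{U_M}\le EF(\varepsilon)\le N\kappa_M/4$. ∎

*Step 1: a basic inequality.* Fix $M_0$ and $f\in\mathcal F_{M_0}$, and abbreviate $B_0=B_{M_0}$ and $\gamma_0=\gamma_{M_0}$. Write $P$ and $P_N$ for population and empirical averages. We have

$$Q(\theta)=\tfrac12L_N(f_\theta)+\int\big[\tfrac12L_N(g)+\operatorname{pen}(M)\big]d\theta.$$

Comparing $\hat\theta$ with the average of $\hat\theta$ and the point mass at $(M_0,f)$ gives

$$Q(\hat\theta)+\tfrac14\|\hat f-f\|_N^2\le L_N(f)+\operatorname{pen}(M_0)+2B^2/N.$$

Since $\int\|g-f\|_N^2d\hat\theta=\int\|g-\hat f\|_N^2d\hat\theta+\|\hat f-f\|_N^2$, it follows that

$$L_N(\hat f)-L_N(f)+\int\big[\tfrac14\|g-f\|_N^2+\operatorname{pen}(M)\big]d\hat\theta\le\operatorname{pen}(M_0)+2B^2/N.\tag{7}$$

For $g\in\mathcal F_M$ and $g'\in\mathcal F_{M'}$, put $u=g-f$, $u'=g'-f$, $\xi=Y-f$, and

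$$\Phi=uu'-\xi(u+u'),\qquad q=\frac{u^2+u'^2}{16},\qquad \Psi=\Phi+q.$$

Then $\iint\Phi\,d\hat\theta\,d\hat\theta=(Y-\hat f)^2-(Y-f)^2$. Define

$$Z_{M,M'}=\sup_{g,g'}\{(P-P_N)\Phi-2P_Nq\}=\sup_{g,g'}\{(P-P_N)\Psi-(P+P_N)q\}.$$

Inequality (7) yields

$$\|\hat f-f^*\|^2-\|f-f^*\|^2+\int\operatorname{pen}\,d\hat\theta\le\operatorname{pen}(M_0)+\frac{2B^2}N+\iint Z_{M,M'}\,d\hat\theta\,d\hat\theta.\tag{8}$$

*Step 2: exponential moments.* Put $b=\max(B_M,B_{M'},B_0)$, $a=288b$ and $\beta=N/(2a^2)$. Replace $P$ by the empirical measure of an independent sample, using Jensen's inequality. Exchanging paired observations at random leaves the term in $q$ unchanged. The Cauchy–Schwarz inequality then gives

$$Ee^{\beta Z_{M,M'}}\le E\exp\Big(2\beta\sup_{g,g'}\{\langle\varepsilon,\Psi\rangle_N-P_Nq\}\Big).$$

Condition on the data and decompose

$$\Psi=\big[\tfrac12(u+u')^2-\xi(u+u')\big]-\tfrac7{16}u^2-\tfrac7{16}u'^2.$$

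The three terms are functions of $u+u'$, $u$ and $u'$ respectively. They vanish at zero and are $6b$-Lipschitz on the relevant ranges, because $|u|,|u'|,|\xi|\le2b$.

Assign to each term the offset $P_Nq/3=(\|u\|_N^2+\|u'\|_N^2)/48$. Apply Hölder's inequality with three equal exponents, and then contraction. With $v_i=f(X_i)$, the conditional expectation is at most

$$\Big(Ee^{(U_M+U_{M'})/2}\;Ee^{U_M/2}\;Ee^{U_{M'}/2}\Big)^{1/3}.$$

By Lemma 1 and Cauchy–Schwarz,

$$Ee^{\beta Z_{M,M'}}\le e^{N(\kappa_M+\kappa_{M'})}.\tag{9}$$

*Step 3: summation.* Put $t_{M,M'}=2a^2(\gamma_M+\gamma_{M'})$ and $w_M=e^{-N(\gamma_M-\kappa_M)}$. By (9) and the inequality $z_+\le e^{\beta z}/\beta$,

$$E(Z_{M,M'}-t_{M,M'})_+\le\frac{2a^2}Nw_Mw_{M'}.$$

Since $b^2\le B_M^2+B_{M'}^2+B_0^2$, the first condition in (4) bounds the sum over all pairs by $6\cdot288^2B_0^2/N$.

By the second condition, one of $M,M',M_0$ has both the largest bound and the largest $\gamma$ among the three. Hence

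$$t_{M,M'}\le4\cdot288^2\big(B_M^2\gamma_M+B_{M'}^2\gamma_{M'}+B_0^2\gamma_0\big).$$

Insert these estimates in (8). As $8\cdot288^2<10^6$, the terms indexed by $M$ and $M'$ are absorbed by $\int\operatorname{pen}\,d\hat\theta$. Using $\gamma_0\ge1/N$, we obtain

$$E\|\hat f-f^*\|^2-\|f-f^*\|^2\le\operatorname{pen}(M_0)+(10\cdot288^2+2)B_0^2\gamma_0\le2\operatorname{pen}(M_0).\qquad∎$$

### B. Proof of Theorem 2

We use two results of Haussler [11].

- If a random vector $W$ takes values in a subset of $\{0,1\}^n$ of VC dimension at most $D^*$, then $\sum_iE\operatorname{Var}(W_i\mid W_j,\ j\ne i)\le D^*$.
- Under any probability measure, $\mathcal G$ has an $L_2$ cover of radius $t\le1$ and size at most $(C/t)^{CD}$.

**Lemma 2.** *For any $x_1,\dots,x_N$, there is an orthogonal projection $\Pi$ on $\mathbb R^N$, of rank at most $2\pi^*(k)$, such that $\|(I-\Pi)g\|_N^2\le\delta$ for every $g\in\mathcal G$.*

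*Proof.* If $\delta=1$, take $\Pi=0$. Otherwise, let $\mu$ be any distribution on the finitely many restrictions of $\mathcal G$ to the sample. Draw $g_1,\dots,g_{k+1}$ independently from $\mu$.

Let $R$ be the projection that averages over the cells determined by $g_1,\dots,g_k$. Its rank is at most $\pi^*(k)$. For a uniformly chosen sample point $x$,

$$\|(I-R)g_{k+1}\|_N^2=E_x\operatorname{Var}\big(g_{k+1}(x)\mid g_1(x),\dots,g_k(x)\big).$$

By the variance inequality and exchangeability, the expectation of this quantity is at most $D^*/(k+1)\le\delta/2$. So for every $\mu$, some cell-averaging projection $R$ of rank at most $\pi^*(k)$ satisfies

$$\int\langle g,(I-R)g\rangle_N\,d\mu(g)\le\delta/2.$$

There are finitely many such projections. By the minimax theorem, a convex combination $\bar R$ of them satisfies $\langle g,(I-\bar R)g\rangle_N\le\delta/2$ for all $g\in\mathcal G$. Also $0\preceq\bar R\preceq I$ and $\operatorname{tr}\bar R\le\pi^*(k)$.

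Let $\Pi$ project onto the eigenspaces of $\bar R$ with eigenvalue at least $1/2$. Its rank is at most $2\pi^*(k)$, and $I-\Pi\preceq2(I-\bar R)$. ∎

Put $H=\sup_{g\in\mathcal G}|\langle\varepsilon,(I-\Pi)g\rangle_N|$. The vectors $(I-\Pi)g$ have norm at most $\sqrt\delta$, and projection does not increase covering numbers. Dudley's entropy bound [4, Corollary 2.2.8] gives

$$EH\le\frac C{\sqrt N}\int_0^{\sqrt\delta}\sqrt{D\ln(C/t)}\,dt\le C\sqrt{\frac{D\,\delta\ln(e/\delta)}N}.$$

For $g\in\mathcal F_M$,

$$\langle\varepsilon,g-v\rangle_N\le\|\Pi\varepsilon\|_N\|g-v\|_N+VH+V/N-\langle\varepsilon,(I-\Pi)v\rangle_N.$$

The last term does not depend on $g$ and has mean zero. Also $E\|\Pi\varepsilon\|_N^2=\operatorname{rank}(\Pi)/N$. Maximizing over the value of $\|g-v\|_N$, we find for $a\ge V$ that

$$ES_M(a)\le a^2\Big(\frac{\pi^*(k)}{2N}+EH+\frac1N\Big).$$

This proves (6). ∎

### C. Proof of Theorem 4

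We use Fano's inequality in the following form. Suppose $f_1,\dots,f_J$, with $J\ge16$, satisfy $V(f_j)\le B$, $|f_j|\le B$, and

$$\|f_j\|^2\le\tfrac54\Delta^2,\qquad\|f_i-f_j\|^2\ge\tfrac12\Delta^2\ \ (i\ne j),\qquad 5N\Delta^2/B^2\le\ln J.\tag{10}$$

Then $\mathcal R(P_X)\ge\Delta^2/16$.

Indeed, let $Y=\pm B$ have conditional mean $f_j$. The Kullback divergence of one observation from the law with conditional mean zero is at most the $\chi^2$ divergence, which is $\|f_j\|^2/B^2$. The mutual information between a uniform index and the sample is therefore at most $\frac14\ln J$. Every decoder errs with probability at least $1/2$, and an error of the nearest neighbor decoder forces squared loss at least $\Delta^2/8$.

The next lemma supplies the logarithm. It produces exponentially many in $n$ separated sums, each with only about $n/\tau$ terms.

**Lemma 3.** *Let $\tau\ge12$, $n\ge\max(128,4\tau)$ and $s=\lfloor n/(4\tau)\rfloor$. Let $g$ be a random unit vector in a Hilbert space such that, for every possible value $g_0$ of $g$,*

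$$E\langle g,g_0\rangle^2\le1/n,\qquad E\langle g,g_0\rangle^4\le e^{-\tau}/n.$$

*Then there are at least $\frac12e^{n/64}$ signed sums of $s$ possible values of $g$, with squared norms at most $5s/4$ and mutual squared distances at least $s/2$.*

*Proof.* Let $h=\sum_{j=1}^s\varepsilon_jg_j$, where the $g_j$ are independent copies of $g$. Then $E\|h\|^2=s$ and $\operatorname{Var}\|h\|^2\le2s^2/n$. So $\|h\|^2\in[3s/4,5s/4]$ with probability at least $3/4$.

For $|z|\le1$ we have $\cosh(\tau z)\le1+\tau^2z^2/2+e^\tau z^4$. Hence $E\cosh(\tau\langle g,g_0\rangle)\le e^{\tau^2/n}$ for every $g_0$.

Define $m(h)=E_g\cosh(\tau\langle h,g\rangle)$. Conditioning on $g$ and using independence gives

$$Em(h)\le e^{s\tau^2/n}\le e^{\tau/4}.$$

Call $h$ *good* if $\|h\|^2\in[3s/4,5s/4]$ and $m(h)\le4e^{\tau/4}$. By Markov's inequality, $h$ is good with probability at least $1/2$.

For any fixed good $h_0$,

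$$P\{\langle h,h_0\rangle\ge s/2\}\le e^{-\tau s/2}m(h_0)^s\le(4e^{-\tau/4})^s\le e^{-\tau s/8}\le e^{-n/64}.$$

We may therefore choose good vectors successively, each having inner product less than $s/2$ with all earlier ones, until at least $\frac12e^{n/64}$ have been chosen. Their mutual squared distances exceed $3s/2-s=s/2$. ∎

*Proof of part (i).* Write $x=(u,y)\in[0,1]^{d-1}\times[0,1]$. Let $\chi$ be the multiple of

$$\sum_{j=0}^d(-1)^j\binom dj1_{(j,j+1]}$$

with unit norm in $L_2(\mathbb R)$. Since $\chi$ is a $d$-th difference of $1_{(0,1]}$, its Fourier transform satisfies $|\hat\chi(\omega)|\le C_d\min(1,|\omega|)^d$. In particular,

$$|\hat\chi(\omega)|^2\le C_d|\omega|^{d-1}.\tag{11}$$

Take $\alpha,t$ uniform on $[0,1/4]$ and $w$ uniform on $[0,1/(4d)]^{d-1}$, independently. For $\lambda\ge4(d+1)$, put

$$p(u)=\alpha u_1^2+w\cdot u+t,\qquad g(u,y)=\sqrt\lambda\,\chi\big(\lambda(y-p(u))\big).$$

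For each $u$, the support in $y$ lies in $[0,1]$. Thus $\|g\|=1$.

The set $\{y>p(u)\}$ is the increasing limit, as $\eta\downarrow0$, of the sets $\{p(u)-y+\eta|x|^2<0\}$. Each of these is an ellipsoid or is empty. The function $g$ is a combination of the indicators of $\{y>p(u)+j/\lambda\}$, $0\le j\le d+1$. Consequently $V(g)$ and $\sup|g|$ are at most $K_d\sqrt\lambda$ for a constant $K_d$.

Fix a possible value $g_0$, with polynomial $p_0$ and quadratic coefficient $\alpha_0$, and extend $g_0$ by zero outside the cube. Fix $\alpha$ and put $F(u,y)=g_0(u,y+\alpha u_1^2)$. This function has unit norm in $L_2(\mathbb R^d)$, and

$$\langle g,g_0\rangle=\Gamma(w,t):=\sqrt\lambda\int F(u,y)\,\chi\big(\lambda(y-w\cdot u-t)\big)\,du\,dy.$$

The formula defines $\Gamma$ for all $(w,t)\in\mathbb R^d$. Its Fourier transform in $t$ has modulus $\lambda^{-1/2}|\hat\chi(\omega/\lambda)|\,|\hat F(-\omega w,\omega)|$. Plancherel's theorem, the substitution $\zeta=-\omega w$, and (11) give

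$$\iint\Gamma^2\,dw\,dt=\frac1\lambda\iint\frac{|\hat\chi(\omega/\lambda)|^2}{|\omega|^{d-1}}|\hat F(\zeta,\omega)|^2\,d\zeta\,d\omega\le C_d\lambda^{-d}.$$

Therefore

$$E\big[\langle g,g_0\rangle^2\mid\alpha\big]\le C_d\lambda^{-d}.\tag{12}$$

For fixed $u$, the integral of $gg_0$ over $y$ is at most one in absolute value. It vanishes unless $|p(u)-p_0(u)|\le(d+1)/\lambda$. As a function of $u_1$, the difference $p-p_0$ is quadratic with leading coefficient $\alpha-\alpha_0$. The set of such $u$ thus has measure at most $C_d(\lambda|\alpha-\alpha_0|)^{-1/2}$, and

$$\langle g,g_0\rangle^2\le|\langle g,g_0\rangle|\le C_d(\lambda|\alpha-\alpha_0|)^{-1/2}.$$

Combining this with (12) and integrating over $\alpha$ gives, uniformly in $g_0$,

$$E\langle g,g_0\rangle^4\le C_d\lambda^{-d-1/2}.$$

For large $\lambda$, Lemma 3 now applies with $n=c_d\lambda^d$ and $\tau=\frac14\ln\lambda$. Multiply its vectors by $B/(K_ds\sqrt\lambda)$. The resulting functions have variation and supremum norm at most $B$. They satisfy the first two conditions of (10), with

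$$\Delta^2=\frac{B^2}{K_d^2s\lambda}\asymp_dB^2\lambda^{-d-1}\ln\lambda,\qquad \ln J\ge\frac{c_d\lambda^d}{64}-\ln2.$$

Choose $\lambda=(K'_dN\ln N)^{1/(2d+1)}$ with $K'_d$ sufficiently large. The last condition of (10) then holds for all large $N$, and

$$\Delta^2\asymp_dB^2N^{-(d+1)/(2d+1)}(\ln N)^{d/(2d+1)}.\qquad∎$$

*Proof of part (ii).* Put $r=\lfloor d/2\rfloor$, $m=\binom r2$, $k=\lceil A\rceil$ and $s=\lceil\sqrt{N/m}\rceil$. Let $X=(v,z)$, padded with a zero if $d$ is odd. Here $v$ is uniform on the $m$ vectors $e_i+e_j\in\{0,1\}^r$, $i<j$, and $z$ is independent and uniform on $\{0,1\}^r$.

For large $d$ we have $s\le2d^{A/2}\le\binom rk$. Choose distinct $k$-element subsets $I_1,\dots,I_s$ of $\{1,\dots,r\}$. For an array of $sm$ signs $\sigma_l(v)$, define

$$f_\sigma(v,z)=\frac B{s(2k+3)}\sum_{l=1}^s\sigma_l(v)(-1)^{\sum_{i\in I_l}z_i}.$$

On the support of $X$, the $l$-th summand equals $(-1)^{\ell(x)}$, where

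$$\ell(x)=\sum_{i\in I_l}z_i+\sum_{i<j}\frac{1-\sigma_l(e_i+e_j)}2v_iv_j\in\{0,\dots,k+1\}.$$

It is therefore a combination of the indicators of $\{\ell<j+\frac12\}$, $0\le j\le k+1$, with total absolute weight $2k+3$. Adding a large multiple of $\sum_i(x_i^2-x_i)$ to $\ell$ makes its quadratic part positive definite without changing its values on $\{0,1\}^d$. So each of these sets agrees on the support with an ellipsoid or with the empty set. Hence $V(f_\sigma)\le B$, and clearly $|f_\sigma|\le B$.

Orthogonality of the parity functions gives

$$\|f_\sigma\|^2=\Delta^2:=\frac{B^2}{s(2k+3)^2}.$$

The Varshamov–Gilbert bound provides $J\ge e^{sm/8}$ arrays at mutual Hamming distance at least $sm/4$. The corresponding functions have mutual squared distances at least $\Delta^2$. Since $2k+3\ge7$ and $s^2\ge N/m$,

$$5N\Delta^2/B^2\le\frac{5N}{49s}\le\frac{sm}8\le\ln J.$$

Thus (10) holds for large $d$. Finally $s\le2\sqrt{N/m}$, so $\Delta^2\ge c_AB^2d/\sqrt N$. ∎
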